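# The macroscopic dimension of a heterogeneously forced population of excitatory Adler neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ott–Antonsen method describes an infinite population of Adler neurons with Lorentzian excitabilities by one complex equation, provided that all units are forced with the same strength. We ask how many equations are needed when the strengths follow an independent density Γ. We assume that Γ is bounded and unimodal, with unbounded support and tails that decay like a power or faster than any power. Consider all systems of ordinary differential equations that reproduce the order parameter within ε, for all times and all inputs in a bounded range symmetric about zero. We prove that their least dimension is $(2\pi\Delta)^{-1}\int\log_+(\Gamma/\varepsilon)\,dA$, up to a factor of two and a change of ε into $\varepsilon^{1+o(1)}$. Here Δ is the half-width of the excitabilities. Gaussian strengths need of the order of $\log^{3/2}(1/\varepsilon)$ equations, and Lorentzian strengths need $\varepsilon^{-1/2+o(1)}$.

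## I. INTRODUCTION

A neural nucleus contains many excitable cells, but it acts on the rest of the organism through a few averages. The method of Ott and Antonsen [1] gives exact equations for such averages, and it underlies many models of neural populations [2,3]. These models are useful because they are small. It is therefore important to know how their size must grow as further differences between the cells are taken into account.

Uribarri and Mindlin [4] raised this question for excitatory Adler neurons that receive one signal with different strengths. For a discrete distribution of strengths they obtained one complex equation per value, a construction recently extended to excitatory–inhibitory networks [5]. For a continuous distribution they proposed one equation per pole of the density, and hence a single equation for a Lorentzian. They concluded that the dimension is not directly tied to the amount of heterogeneity. The count of poles is correct for a signal of constant sign. When the signal changes sign, the analytic continuation behind it is no longer available.

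There are many approximate reductions of heterogeneous populations. They use quadratures [6], rational approximations [7], moment expansions [8], mixtures of Lorentzians [9], or perturbation theory for weak heterogeneity [10]. These works construct particular models. They do not determine how small a model can be.

We will answer that question for the population of [4], driven by arbitrary bounded waveforms of either sign. For unimodal densities Γ with unbounded support and regular tails, the number of equations needed for accuracy ε is governed by

$$W(\varepsilon)=\frac1{2\pi\Delta}\int_{-\infty}^{\infty}\log_+\frac{\Gamma(A)}{\varepsilon}\,dA, \tag{1}$$

where $\log_+=\max(\log,0)$. The spread of the strengths sets the dimension, and the poles play no role. The lower bound holds for every reduced model, however nonlinear and however obtained.

Expression (1) is a phase-space area, like those that count the eigenvalues of linear integral operators [11]. To reach it in a nonlinear system we use an exact identity for the response to a time-reversed stimulus. Echoes in oscillator populations were studied in [12]. We combine the identity with the Borsuk–Ulam argument for nonlinear widths [13] and the Blaschke products of Fisher and Micchelli [14].

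The second section presents the model and the echo identity. The third constructs two kinds of reduced models. The fourth states the main theorem and proves it, first for rapidly decaying densities and then for power laws.

## II. THE FORCED MODEL

### A. Equations

We consider the network

$$\dot\theta_i=w_i-\sin\theta_i+\frac kN\sum_{j=1}^N(1-\sin\theta_j)+v(t)+A_iu(t), \tag{2}$$

with $k\ge0$, a homogeneous forcing $v$ and a heterogeneous forcing $u$. The excitabilities $w_i$ are Lorentzian, with center $w_0$ and half-width $\Delta>0$. The strengths $A_i$ have density Γ and the initial phases are uniform. All these variables are independent.

We work in the limit $N\to\infty$, where the Ott–Antonsen ansatz and the residue integration over $w$ are exact for this initial condition [1]. The mean $z(A,t)$ of $e^{i\theta}$ over the units of strength $A$, and the order parameter $r$, satisfy

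$$\dot z=\lambda z+\tfrac12(1-z^2),\quad \lambda=i(b+Au)-\Delta,\quad z(A,0)=0,\quad r(t)=\int z(A,t)\,\Gamma(A)\,dA. \tag{3}$$

The common drive is

$$b=w_0+v+k(1-\operatorname{Im}r). \tag{4}$$

### B. Measure of the dimension

A population model receives a common drive and returns an order parameter. The coupling is added afterwards through (4). We therefore treat $b$ as an input, and close the loop in Section IV.3.

Fix $V>0$. A *stimulus* is a measurable pair $(b,u)$ with $|b|\le V$ and $|u|\le1$. A *reduced model* of dimension $n$ is a system

$$\dot x=F(x,b,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad \tilde r=H(x), \tag{5}$$

with $F$ and $H$ locally Lipschitz, whose solution exists for all $t\ge0$ under every stimulus. It has *accuracy* ε if $|r(t)-\tilde r(t)|\le\varepsilon$ for every stimulus and every $t\ge0$. We call $D(\varepsilon)$ the least dimension of a model with accuracy ε.

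Throughout, $L=\log(1/\varepsilon)$, and $C$ denotes positive constants independent of ε that may change from line to line.

### C. Fading memory

Put $\varrho=\sqrt{1+\Delta^2}-\Delta<1$.

**Lemma 1.** *The function $z(\cdot,t)$ is holomorphic near the strip $|\operatorname{Im}A|\le\Delta$, and $|z|<1$ on the strip. For real $A$, the disc $|z|\le\varrho$ is forward invariant. Two solutions in this disc, with the same $u$ and drives $b,b'$, satisfy for $s\le t$*

$$\Big|\exp\int_s^t\Big(\lambda-\frac{z+z'}2\Big)\Big|\le Ce^{-\Delta(t-s)},\qquad |z-z'|(t)\le Ce^{-\Delta(t-s)}|z-z'|(s)+C\sup|b-b'|. \tag{6}$$

*Proof.* We have

$$\frac d{dt}(1-|z|^2)=2(\Delta+u\operatorname{Im}A)|z|^2-(1-|z|^2)\operatorname{Re}z .$$

This gives both invariance statements, and holomorphy follows from analytic dependence on parameters. Dividing by $1-|z|^2$ gives $-\int_s^t\operatorname{Re}z\le-\log(1-\varrho^2)$, which proves the first bound. The second follows from the equation $\frac d{dt}(z-z')=(\lambda-\frac{z+z'}2)(z-z')+i(b-b')z'$. ∎

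If $u\ge0$, the same computation bounds $z$ in the whole upper half-plane. A Lorentzian Γ with center $A_0$ and half-width $\Delta_A$ then gives $r=z(A_0+i\Delta_A,t)$, which is the single equation of [4]. For forcing of both signs the computation gives only the strip.

### D. Echoes

**Lemma 2.** *Suppose that a model of dimension $n$ has accuracy ε. Let $(b_c,u_c)$ be stimuli on $[0,T]$ that depend continuously, in the uniform norm, on a point $c$ of a sphere $S^d$ with $d\ge n$. Let $z_c(A)$ be the resulting states at time $T$. Then for some $c$,*

$$\int|z_c-z_{-c}|^2\,\Gamma\,dA\le8T\varepsilon. \tag{7}$$

*Proof.* By the Borsuk–Ulam theorem, two antipodal stimuli lead to the same $x(T)$. Label them 1 and 2, with trajectories $y_1,y_2$ of (3) and final states $z_1,z_2$.

Define the *mirror* of stimulus $l$ as $(-b_l(T-t),-u_l(T-t))$, for $0\le t\le T$. Let λ be its coefficient in (3), and put $\zeta(t)=\overline{y_l(T-t)}$. Then

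$$\dot\zeta=-\lambda\zeta-\tfrac12(1-\zeta^2),\qquad\zeta(0)=\bar z_l,\qquad\zeta(T)=0 .$$

Any solution $z$ in the unit disc driven by the mirror satisfies $\frac d{dt}\log(1+z\zeta)=\frac12(\zeta-z)$. Hence

$$\int_0^T(z-\zeta)\,dt=2\log\big(1+z(0)\bar z_l\big).$$

Let $r_{jl}$ be the order parameter during mirror $l$, applied after stimulus $j$. Adding four such relations gives the echo identity

$$\int_0^T(r_{11}-r_{21}+r_{22}-r_{12})\,dt=2\int\log\frac{(1+|z_1|^2)(1+|z_2|^2)}{|1+z_1\bar z_2|^2}\,\Gamma\,dA. \tag{8}$$

The model cannot distinguish the two pasts, so $|r_{1l}-r_{2l}|\le2\varepsilon$ and the left side is at most $4T\varepsilon$. On the right, the numerator is at most 4 and exceeds the denominator by $|z_1-z_2|^2$. The logarithm is therefore at least $|z_1-z_2|^2/4$. ∎

## III. THE REDUCED MODELS

### A. Discrete subpopulations

The first construction replaces Γ by $n$ strengths $a_j$ with weights $c_j>0$. Its output is $\tilde r=\sum c_jz(a_j,t)$, so it has $n$ complex equations of the form (3). We use the classical optimal quadrature for bounded analytic functions [15], and include a proof for completeness.

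**Lemma 3.** *Let Γ be nonnegative, integrable and not almost everywhere zero. Put $B(A)=\prod_{j=1}^n\tanh\frac{\pi(A-a_j)}{4\Delta}$. Some model with $n$ subpopulations has accuracy $\inf_{a_1,\dots,a_n}\int B^2\Gamma\,dA$.*

*Proof.* The infimum is attained on $[-\infty,\infty]^n$. The minimizing nodes are finite, since $\tanh^2<1$. They are also distinct. Indeed, splitting a double node symmetrically changes a factor $\tanh^4X$ into $[(\sinh^2X-s)/(\cosh^2X+s)]^2$ with $s>0$, and the derivative at $s=0$ is bounded and negative for $X\ne0$.

Let $h(\zeta)=\frac{\pi/2\Delta}{\sinh(\pi\zeta/2\Delta)}$. Stationarity in $a_j$ gives

$$\int B(A)^2h(a_j-A)\,\Gamma\,dA=0 .$$

Write $f=z(\cdot,t)$, and integrate $f(\zeta)h(\zeta-A)/B(\zeta)^2$ around the strip. On its boundary $|B|=1$ and $\int|h|=2\pi$. The residue theorem gives

$$\Big|\frac{f(A)}{B(A)^2}+\sum_j\Big[\frac{f(a_j)}{B'(a_j)^2}h'(a_j-A)+d_jh(a_j-A)\Big]\Big|\le1,$$

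with $d_j$ independent of $A$. Multiply by $B^2\Gamma$ and integrate. The terms with $d_j$ vanish, and the claim follows with $c_j=-B'(a_j)^{-2}\int B^2h'(a_j-A)\Gamma\,dA>0$. ∎

To estimate this accuracy, let $\Phi(x)=\log\coth^2(\pi x/4\Delta)$, whose integral is $2\pi\Delta$. Let $\Phi_R=\min(\Phi,R)\mathbf 1_{[-R,R]}$, and for $\delta>0$ put

$$q(A)=\Big(\int\Phi_R\Big)^{-1}\sup_{|x|\le R}\log_+\frac{\Gamma(A+x)}\delta .$$

Place a node at each point where $\int_{-\infty}^Aq$ first reaches a positive integer. The counting function of the nodes differs from this integral by less than one, and $\Phi_R$ has total variation $2R$. Thus

$$\sum_j\Phi(A-a_j)\ge(\Phi_R*q)(A)-2R\ge\log_+\frac{\Gamma(A)}\delta-2R .$$

For bounded unimodal Γ we obtain a model with

$$\text{accuracy}\le e^{2R}\!\int\min(\Gamma,\delta)\,dA,\qquad n\le\frac{2\pi\Delta\,W(\delta)+2R\log_+(\sup\Gamma/\delta)}{\int\Phi_R}. \tag{9}$$

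For a Lorentzian, (9) gives only $n=O(1/\varepsilon)$. Reaching the true exponent requires a different treatment of the tail.

### B. Compressed memory

**Proposition 4.** *Let $n,M\ge3$, with $n$ an integer, and put $\Lambda=\log(nM)$. For every probability measure μ on $[-M,M]$, some model of dimension at most $Cn\Lambda$ reproduces $\int z\,d\mu$ with accuracy $\Lambda^C/n$. The constant depends only on Δ and $V$.*

The rate $1/n$ has a linear counterpart in the compression of kernel density estimates [16]. We will compress the recent stimulus by the merge-and-reduce scheme [17], and implement that scheme with two alternating registers, as in [18].

For a bounded subset $S$ of a Euclidean space, its Gaussian width is $\mathrm{gw}(S)=\mathbb E\sup_{x\in S}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector. Taking the closed symmetric convex hull does not change it. We use three known results.

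- **Low $M^*$ estimate** [19]. If $S$ is compact, convex and symmetric, some subspace $E$ of codimension at most $n$ satisfies $\sup_{x\in S\cap E}|x|\le C\,\mathrm{gw}(S)/\sqrt n$.
- **Sudakov–Fernique inequality** [20]. If $f$ is 1-Lipschitz on $S$, then $\mathrm{gw}(f(S))\le2\,\mathrm{gw}(S)+\sup|f|$.
- **Dudley's inequality** [20]. If $S$ lies in the unit ball and has covering numbers $\mathcal N(s)$, then $\mathrm{gw}(S)\le C+C\int_0^2\sqrt{\log\mathcal N(s)}\,ds$.

We also use an elementary selection principle.

**(S)** Let $\varphi:X\to\mathbb R^d$ be bounded, and let $f$ map $X$ to a finite-dimensional seminormed space. Suppose that $\|f(x)-f(x')\|\le\eta$ whenever $|\varphi(x)-\varphi(x')|$ is below some positive threshold. Then there is a Lipschitz map $\hat f:\mathbb R^d\to\operatorname{conv}f(X)$ with $\|f-\hat f\circ\varphi\|\le\eta$.

To see this, take a fine finite net $\varphi(x_i)$ in $\varphi(X)$ and average the values $f(x_i)$ with a partition of unity. For continuous maps on a compact set, it suffices that $\|f(x)-f(x')\|<\eta$ when $\varphi(x)=\varphi(x')$.

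**Lemma 5.** *Let $\mathcal K,\mathcal T$ be nonzero compact convex symmetric sets in a Euclidean space, and let $\|x\|=\max_{\psi\in\mathcal T}\langle\psi,x\rangle$. There are continuous maps $\mathrm{enc}:\mathcal K\to\mathbb R^{2n}$ and $\mathrm{dec}:\mathbb R^{2n}\to\mathcal K$ such that*

$$\|x-\mathrm{dec}(\mathrm{enc}\,x)\|\le C\,\mathrm{gw}(\mathcal K)\,\mathrm{gw}(\mathcal T)/n\qquad(x\in\mathcal K).$$

*Proof.* Let $E_1,E_2$ be given by the low $M^*$ estimate for $\mathcal K,\mathcal T$. Let $\varphi(x)$ be the projection of $x$ on $E_1^\perp$. Two points of $\mathcal K$ with the same projection differ by an element of $2\mathcal K\cap E_1$. By (S), there is a continuous residual $e(x)=x-\hat f(\varphi(x))$ of Euclidean length at most $C\,\mathrm{gw}(\mathcal K)/\sqrt n$. The minimax theorem gives

$$\inf_{y\in E_2^\perp}\|e(x)-y\|=\max_{\psi\in\mathcal T\cap E_2}\langle\psi,e(x)\rangle\le C\,\mathrm{gw}(\mathcal K)\,\mathrm{gw}(\mathcal T)/n .$$

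A partition of unity yields a continuous $y(x)\in E_2^\perp$ that achieves twice this bound. Put $\mathrm{enc}\,x=(\varphi(x),y(x))$. If $x$ and $x'$ have the same code, then $x-x'=[e(x)-y(x)]-[e(x')-y(x')]$. A second use of (S) gives dec. ∎

*Proof of Proposition 4.* By Lemma 1 and Cauchy's estimate, $|\partial_Az|\le1/\Delta$ on the real line. We may therefore assume that μ has finite support. Scalar and matrix functions of $A$ then form real Euclidean spaces under the $L^2(\mu)$ norm.

**Step 1: transfer matrices.** On an interval of length at most $\tau\le1$, the flow of (3) is

$$z\mapsto P\cdot z=\frac{P_{11}z+P_{12}}{q(P,z)},\qquad q(P,z)=P_{21}z+P_{22},$$

where $P$ is the propagator of the matrix $\begin{pmatrix}\lambda&1/2\\1/2&0\end{pmatrix}$. Along the trajectory, $q=\exp\frac12\int z$ and $\det P=\exp\int\lambda$. In particular $|q|\ge e^{-1/2}$.

Let $\mathcal B_\tau$ be the set of matrix functions $\int_{[-\tau,\tau]}e^{iAs}\nu(ds)$, where the total variations in each column of the matrix measure ν sum to at most one. These sets are compact, convex and symmetric, and $\mathcal B_\tau\mathcal B_{\tau'}\subset\mathcal B_{\tau+\tau'}$. Put

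$$\Theta(x)=\operatorname{diag}(e^{iAx},1),\qquad c_0=V+\Delta+1,\qquad\mathcal K_\tau=(e^{c_0\tau}-1)\mathcal B_\tau .$$

The Dyson expansion about $\operatorname{diag}(iAu,0)$ gives

$$P=\Theta(x)+K,\qquad x=\int u\in[-\tau,\tau],\qquad K\in\mathcal K_\tau. \tag{10}$$

Any matrix of this form lies in $e^{c_0\tau}\mathcal B_\tau$. The product of two has the same form with $2\tau$ in place of τ.

The functions $e^{i(\vartheta+As)}$, with $\vartheta\in[0,2\pi]$ and $|s|\le1$, form a $2M$-Lipschitz image of a rectangle in the unit sphere. By Dudley's inequality their width is at most $C\sqrt\Lambda$. The same bound follows for $\mathcal B_1$, and $\mathrm{gw}(\mathcal K_\tau)\le C\tau\sqrt\Lambda$.

**Step 2: test functions.** Let $T=\lceil\Lambda/\Delta\rceil$. Consider two chains $P_0,\dots,P_T$ and $P'_0,\dots,P'_T$ of transfer matrices of stimuli, each on an interval of length in $[0,1]$. Put $Z=P_T\cdots P_0\cdot0$, and define $Z'$ likewise.

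We exchange the matrices one at a time. For a given $j$, let $\zeta=P'_{j-1}\cdots P'_0\cdot0$. Let $y_{j+1}=P_j\cdot\zeta$ and $y'_{j+1}=P'_j\cdot\zeta$, and propagate both with $P_{j+1},\dots,P_T$. The $j$th exchange contributes to $Z-Z'$ the amount

$$\prod_{l>j}\frac{\det P_l}{q(P_l,y_l)\,q(P_l,y_l')}\;\cdot\;\frac{(1,-y'_{j+1})\,(P_j-P_j')\,(\zeta,1)^{\mathsf T}}{q(P_j,\zeta)} .$$

Consequently

$$Z-Z'=\sum_{j=0}^T\sum_{a,a'=1}^2\psi_{jaa'}\,(P_j-P_j')_{aa'} . \tag{11}$$

By (6), any product of consecutive factors above is bounded by $C$. Hence $|\psi_{jaa'}|\le C$.

Now replace the two chains by two others, and let $d(A)$ be the sum of the norms of the changes in the matrices at $A$. Formula (11), applied to partial chains, shows that each intermediate state changes by at most $Cd(A)$. So does each factor. Telescoping the product, $\psi_{jaa'}$ changes by at most $CTd(A)$.

For $0\le s\le1$, let $\mathcal T_s$ be the closed convex hull of all the functions $e^{i(\vartheta+Ax)}\psi_{jaa'}$ with $|x|\le s$. These functions form $4(T+1)$ families. Each family is a $CT^{3/2}$-Lipschitz image of a product of $2T+3$ sets of width at most $C\sqrt\Lambda$. The Sudakov–Fernique inequality gives $\mathrm{gw}(\mathcal T_s)\le\Lambda^C$.

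Define seminorms, increasing in $s$, by

$$\|K\|_s=\max_{a'}\sum_a\sup_{\psi\in\mathcal T_s}\Big|\int\psi K_{aa'}\,d\mu\Big| .$$

For $P\in\mathcal B_\tau$ and $s+\tau\le1$, the definitions and (11) give

$$\|PK\|_s,\ \|KP\|_s\le\|K\|_{s+\tau},\qquad\Big|\int(Z-Z')\,d\mu\Big|\le2\sum_j\|P_j-P_j'\|_0. \tag{12}$$

The seminorm $\|\cdot\|_1$ is the support function of a set of width at most $4\,\mathrm{gw}(\mathcal T_1)$. Lemma 5 therefore gives maps $\mathrm{enc}_\tau,\mathrm{dec}_\tau$ for $\mathcal K_\tau$ with error at most $\tau\Lambda^C/n$ in this seminorm.

**Step 3: dyadic codes.** Choose $\tau_0=2^{-J}\in(\frac1{2nM},\frac1{nM}]$. To each dyadic interval $I$ of length $\tau\in[\tau_0,1]$ we assign a code $(x,\mathrm{enc}_\tau K)\in\mathbb R^{2n+1}$, with $x=\int_Iu$. Its decoded matrix is $\tilde P_I=\Theta(x)+\mathrm{dec}_\tau(\mathrm{enc}_\tau K)$. The matrix $K\in\mathcal K_\tau$ is chosen recursively.

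- For $\tau=\tau_0$, it is the integral over $I$ of the generator at $A=0$. This depends only on $\int_Ib$, and differs uniformly from the true $K$ in (10) by at most $CM\tau_0^2\le C\tau_0/n$.
- For longer intervals, $\Theta(x)+K$ is the product of the decoded matrices of the two halves.

Let $d_\tau$ be the supremum of $\|P_I-\tilde P_I\|_{1-\tau}$ over all stimuli. By (12),

$$d_{2\tau}\le2e^{c_0\tau}d_\tau+\tau\Lambda^C/n .$$

The factors $e^{c_0\tau}$ have bounded product, and $J\le C\Lambda$. Hence $d_\tau\le\tau\Lambda^C/n$ at every level.

**Step 4: a discrete model.** At time $t_j=j\tau_0$, keep a register $s_j$ with the codes of the last $T$ completed unit intervals. Keep also the codes of the at most $J$ intervals in the binary decomposition of $[\lfloor t_j\rfloor,t_j]$. Unit intervals before time zero receive the code of the identity, and unused slots are set to zero. With $Y(t)=\int_0^t(b,u)$,

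$$s_{j+1}=\mathcal U_j\big(s_j,\,Y(t_{j+1})-Y(t_j)\big),$$

where $\mathcal U_j$ is continuous and periodic in $j$. Clipping its arguments to their bounded ranges makes $\mathcal U_j$ defined everywhere, bounded and uniformly continuous. After $(T+2)2^J$ steps, all slots have been overwritten and the register is independent of its earlier content.

By (6), forgetting everything before these intervals changes $r(t_j)=\int z\,d\mu$ by at most $Ce^{-\Delta T}\le C/n$. By (12) and Step 3, the register determines each of the remaining $T+1$ matrices within $\Lambda^C/n$ in $\|\cdot\|_0$. Thus two histories with the same $j$ modulo $2^J$, and sufficiently close registers, have outputs within $\Lambda^C/n$. Principle (S) gives Lipschitz functions $H_j$, periodic in $j$, with

$$|H_j(s_j)-r(t_j)|\le\Lambda^C/n .$$

**Step 5: differential equations.** Take as variables a clock $t$, the integrals $Y$, and two copies of a pair $X=(s,Y')$, both starting at $(s_0,0)$. Let $0<\sigma<\tau_0/2$. Let $\omega\ge0$ be smooth, supported in $(-\sigma,0)$, with integral $1/\sigma$. During $[t_j-\sigma,t_j]$, copy number $j\bmod2$ obeys

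$$\dot X=\omega(t-t_j)\big[(\mathcal U_{j-1}(s,Y-Y'),\,Y)-X\big],$$

where $(s,Y')$ is the content of the other copy. In this equation we replace $\mathcal U_{j-1}$ by a Lipschitz map within σ of it. Each copy is constant outside its own windows.

At time $t_j$ the updated copy is an average of its old value, with weight $e^{-1/\sigma}$, and of the targets during the window. The registers stay bounded and $Y$ is Lipschitz. So the stored $Y'$ tends to $Y(t_j)$, and the error in each update tends to zero, as $\sigma\to0$. Both limits are uniform in $j$ and in the stimulus. Only the last $(T+2)2^J$ updates matter, so the stored register tends uniformly to $s_j$.

On the first half of $[t_j,t_{j+1}]$, let the output pass linearly in time from $H_{j-1}$ of the older copy to $H_j$ of the newer one. On the second half, use $H_j$ alone. For $j=0$, use $H_0$ throughout. Since $|\dot r|\le CM$, the delay costs at most $CM\tau_0\le C/n$. For small σ, this is a model of the form (5) with accuracy $\Lambda^C/n$ and $2(T+J)(2n+1)+7$ variables. ∎

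## IV. RESULTS

We assume that the density Γ is bounded and unimodal, that its support is unbounded, and that the limits

$$\alpha_\pm=\lim_{A\to\pm\infty}\frac{\log(1/\Gamma(A))}{\log|A|}$$

exist in $(1,\infty]$. The density may vanish on a half-line. Put $\alpha=\min(\alpha_+,\alpha_-)$.

**Theorem.** *Under these assumptions, for all $\Delta,V>0$ and $\gamma\in(0,1)$, and all sufficiently small ε,*

$$W(\varepsilon^{1-\gamma})\le D(\varepsilon)\le2\,W(\varepsilon^{1+\gamma}). \tag{13}$$

*If $\alpha=\infty$, the upper bound is achieved by discrete subpopulations. If $\alpha<\infty$, then $D(\varepsilon)=\varepsilon^{-1/\alpha+o(1)}$.*

Evaluating (1) and letting $\gamma\to0$ gives the following cases.

| Distribution of strengths | Least number of real equations |
|---|---|
| Gaussian, variance $s^2$ | between $1-o(1)$ and $2+o(1)$ times $\dfrac{2\sqrt2\,s}{3\pi\Delta}L^{3/2}$ |
| Exponential, mean $s$ | between $1-o(1)$ and $2+o(1)$ times $\dfrac{s}{4\pi\Delta}L^{2}$ |
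| Lognormal, log-variance $s^2$ | $\exp\big((1+o(1))\,s\sqrt{2L}\big)$ |
| Lorentzian | $\varepsilon^{-1/2+o(1)}$ |

### 1. Heterogeneously forced with a rapidly decaying distribution

Let $\alpha=\infty$. As $\delta\to0$, the interval $\{\Gamma>\delta\}$ has a length that tends to infinity and is $\delta^{-o(1)}$. In particular $W(\varepsilon)/L\to\infty$.

**Upper bound.** Take $\delta=\varepsilon^{1+\gamma/2}$ in (9). For every $\sigma\in(0,1)$ we have $\int\min(\Gamma,\delta)\le\delta^{1-\sigma}\int\Gamma^\sigma<\infty$. So for fixed $R$ the accuracy is eventually below ε. For small ε we also have $2\pi\Delta W(\delta)\le2L\,|\{\Gamma>\delta\}|$, and therefore

$$W(\varepsilon^{1+\gamma})\ge W(\delta)+\frac{\gamma L}{4\pi\Delta}|\{\Gamma>\delta\}|\ge(1+\gamma/4)\,W(\delta).$$

With $R$ fixed and large, (9) uses at most $W(\varepsilon^{1+\gamma})$ complex equations.

**Lower bound.** Suppose that a model of dimension $n<W(\varepsilon^{1-\gamma})$ has accuracy ε, and let $m=\lfloor n/2\rfloor$. Fix $\sigma>0$ with $\frac{1+\sigma}{1-\sigma}\le1+\gamma/4$, and a large constant $R$. Let $S=\{\Gamma>\varepsilon^{1-\gamma}\}$, and choose $M=|S|+C$ so that $S\subset[-M+2R,M-2R]$. Both $m+1$ and $M$ are $\varepsilon^{-o(1)}$.

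*The stimuli.* We use the Carathéodory–Fejér theorem [21]. Given $c\in S^{2m+1}\subset\mathbb C^{m+1}$, consider the bounded holomorphic functions on the disc whose first $m+1$ Taylor coefficients are $c$. Exactly one has least supremum norm, and it is a positive multiple of a Blaschke product $B_c$ of degree at most $m$.

By uniqueness, $B_{-c}=-B_c$. The least norm is continuous in $c$, so uniqueness and Montel's theorem show that $B_c$ is continuous in $c$, locally uniformly. We transplant $B_c$ to the upper half-plane. On the real line it has modulus one, and its argument increases by at most $2\pi m$.

Write $\hat\beta(\kappa)=\int_0^\infty\beta(s)e^{i\kappa s}ds$. Let $\phi(\kappa)=(1-i\kappa)^{-2}$, and define $\beta_c$ by $\hat\beta_c=\phi B_c$. Fourier inversion on the real line gives $|\beta_c|\le\frac12$. Inversion on $\operatorname{Im}\kappa=1$ shows that $\beta_c$ is continuous in $c$, uniformly on bounded intervals. Hardy's inequality [21] states that $\int_0^\infty|g(s)|\,ds/s\le C\|\hat g\|_{L^1(\mathbb R)}$ for $\hat g$ in the Hardy space $H^1$. Applied to $(\phi B_c)'$, it gives

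$$\int_0^\infty|\beta_c|\le C(m+1).$$

Put $u_0=1-\sigma$ and $\delta=M^{-6}(m+1)^{-2}$. For $s\ge0$ define

$$b(-s)=\delta\operatorname{Re}\beta_c(s),\qquad u(-s)=u_0+\delta u_0\int_0^se^{-(s-s')}\operatorname{Im}\beta_c(s')\,ds'. \tag{14}$$

For small ε these functions obey the bounds of a stimulus.

*The response.* Put $\xi=u_0A+i\Delta$ and $p=b+A(u-u_0)$, so that $\lambda=i(\xi+p)$. We let ξ range over

$$Q=\{R<|\operatorname{Re}\xi|<M,\ 0<\operatorname{Im}\xi<2\Delta\}.$$

Real strengths correspond to $\operatorname{Im}\xi=\Delta$. Define

$$\kappa=\xi\sqrt{1-\xi^{-2}},\qquad z_*=i(\xi-\kappa),\qquad y=\frac{z-z_*}{1+z_*z}.$$

On $Q$ we have $\operatorname{Im}\kappa>0$ and $|z_*|\le1/R$. The differential equation in (3) becomes

$$\dot y=i\kappa y+ip\,\frac{(y+z_*)(1-z_*y)}{1+z_*^2},\qquad\text{where }\ \frac{iz_*}{1+z_*^2}=-\frac1{2\kappa}.$$

The number $E=\sup_Q\int_{-\infty}^0|p|\le C\delta M(m+1)$ is small. Picard iteration gives a solution on $(-\infty,0]$ with $y(-\infty)=0$ and $|y|\le CE$, holomorphic in ξ. Its value at time zero is

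$$y_c=-\frac1{2\kappa}\int_0^\infty p(-s)e^{i\kappa s}ds+O(E^2).$$

By (14), the integral equals

$$\delta\Big[\widehat{\operatorname{Re}\beta_c}+\frac{\xi-i\Delta}{1-i\kappa}\,\widehat{\operatorname{Im}\beta_c}\Big].$$

The fraction is $i+O(1/R)$. Moreover $|\widehat{\operatorname{Im}\beta_c}(\kappa)|\le\frac12(|\hat\beta_c(\kappa)|+|\hat\beta_c(-\bar\kappa)|)\le|\phi(\kappa)|$. It follows that

$$G_c(\xi):=-\frac{\kappa\,(y_c-y_{-c})}{\delta\,\phi(\kappa)}=B_c(\kappa)+O(1/R)+O(1/M).$$

Taking $R$ large and then ε small, we have for every $c$

$$|G_c(\xi)-B_c(\kappa)|\le\tfrac12\quad\text{on }Q. \tag{15}$$

*Some response is small.* Apply Lemma 2 to the stimuli (14) on $[-T,0]$, shifted to $[0,T]$, with $T=L/\Delta$. For large $R$ we have $|z_*|<\varrho$. For real $A$, the solution coming from $-\infty$ therefore stays in the invariant disc. By (6), its final value is within $C\varepsilon$ of $z_c$.

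Let $S'=\{A\in S:|u_0A|\ge3R\}$. For the point $c$ given by Lemma 2, the function $G=G_c$ satisfies

$$\int_{S'}|G(u_0A+i\Delta)|^2\,\Gamma\,dA\le CM^6\delta^{-2}L\varepsilon\le\varepsilon^{1-\gamma/2}. \tag{16}$$

*No response is too small.* By (15), $U=\log(2/|G|)$ is positive and superharmonic on $Q$. Let χ be even, equal to one for $3R\le|x|\le M-2R$, and zero for $|x|\le2R$ and $|x|\ge M-R$. Join these pieces by $\sin^2$ ramps of length $R$, so that $\chi''\ge-(\pi/R)^2\chi$.

The function $I(h)=\int\chi(x)U(x+ih)\,dx$ is continuous on $(0,2\Delta)$, since $U$ has only isolated logarithmic singularities. In the sense of distributions,

$$I''\le-\int\chi''U\,dx\le(\pi/R)^2I .$$

As $h\to0$, the modulus of $B_c(\kappa(x+ih))$ tends to one uniformly on the support of χ. By (15), $\limsup I(h)\le2M\log4$, and $|\arg(G/B_c)|<\pi/2$ for small $h$. The Cauchy–Riemann equations give $I'(h)=\int\chi\,\partial_x\arg G\,dx$. In the limit, the argument of $B_c$ contributes at most $2\pi m$. That of $G/B_c$ contributes at most $2\pi$, by integration by parts, since χ has total variation 4.

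Comparing $I$ with the solution of the corresponding differential equality, we get for large $R$

$$I(\Delta)\le2M\log4\,\cosh\frac{\pi\Delta}R+2R(m+1)\sinh\frac{\pi\Delta}R\le CM+(1+\sigma)\,2\pi\Delta(m+1). \tag{17}$$

*Comparison.* Use $\log s\le s$ together with (16):

$$\int_{S'}\log\frac{\Gamma}{\varepsilon^{1-\gamma/2}}=\int_{S'}\log\frac{\Gamma|G|^2}{\varepsilon^{1-\gamma/2}}+2\int_{S'}\log\frac1{|G|}\le1+\frac2{u_0}I(\Delta).$$

Write $W_0=W(\varepsilon^{1-\gamma})$. Since $|S\setminus S'|\le C$, the left side is at least $2\pi\Delta W_0+\frac\gamma2L|S|-CL$. Both $L$ and $M$ are $o(L|S|)$, and $2\pi\Delta W_0\le L|S|$ for small ε. With (17), this gives

$$(1+\gamma/3)\,W_0\le\frac{1+\sigma}{1-\sigma}(2m+2)\le(1+\gamma/4)(W_0+2).$$

This is impossible for small ε, because $W_0\to\infty$. The theorem is proved for $\alpha=\infty$.

### 2. Heterogeneously forced with a power-law distribution

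Let $\alpha<\infty$. Then $|\{\Gamma>\varepsilon\}|$ and $W(\varepsilon)$ are both $\varepsilon^{-1/\alpha+o(1)}$. It suffices to prove the same for $D(\varepsilon)$.

**Upper bound.** Fix $\sigma>0$ and let $n=\lceil\varepsilon^{-1/\alpha-\sigma}\rceil$. Choose $M=\varepsilon^{-C}>n$ so that the units with $|A|>M$ have mass at most $\varepsilon/3$, and discard them.

For $|A|\le n$, apply (9) to $\Gamma\mathbf 1_{[-n,n]}$ with $R=1$ and $\delta=\varepsilon^2/n$. This takes $O(nL)$ equations and has error $O(\varepsilon^2)$.

The remaining units have mass at most $n^{1-\alpha+o(1)}$. Apply Proposition 4 to their normalized distribution. This takes $O(nL)$ equations and contributes an error of at most $n^{-\alpha+o(1)}=o(\varepsilon)$. Hence $D(\varepsilon)\le CL\varepsilon^{-1/\alpha-\sigma}$.

**Lower bound.** Let $n\ge D(\varepsilon)$ be larger than a suitable constant, let $\ell>0$ be a small constant, and put $\tau=\ell/(2n)$.

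A point $c\in S^n$ defines a nonzero real polynomial of degree at most $n$. At least $n$ of its values at $j=0,\dots,2n-1$ are nonzero. Multiply these $2n$ values by a large number and clip them to $[-1,1]$, obtaining $p_j(c)$. By compactness, one multiplier ensures that at least $n$ of the $p_j$ have modulus one, for every $c$. The $p_j$ are odd and continuous in $c$.

Put $p(x)=p_j\sin(2\pi x/\tau)$ on $[j\tau,(j+1)\tau]$. We use the stimulus

$$b=0,\qquad u=\dot x=\frac1{2+p(x)},\qquad0\le x\le\ell,$$

whose duration is $2\ell$ for every $c$. As a function of $x$, the variable $y=e^{-iAx}z$ satisfies

$$y'=(2+p)\big[-\Delta y+\tfrac12(e^{-iAx}-e^{iAx}y^2)\big],\qquad y(0)=0 .$$

Let $y_\pm$ correspond to $\pm c$. Subtracting their equations gives, for $g=y_+(\ell)-y_-(\ell)$,

$$g=\int_0^\ell\mathcal E(x)\,p(x)\big[e^{-iAx}-2\Delta y_--e^{iAx}y_-^2\big]dx,$$

$$\mathcal E(x)=\exp\Big(-\int_x^\ell(2+p)\big[\Delta+\tfrac12e^{iAs}(y_++y_-)\big]ds\Big).$$

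The functions $\mathcal E,y_-$ and their derivatives are bounded independently of $A$ and $n$. Also $\mathcal E(\ell)=1$ and $|y_-(\ell)|\le C\ell$. Put $f_x(A)=\int_0^xp(s)e^{-iAs}ds$, and note that $|f_x(0)|\le\tau$. Integrating the three terms by parts,

$$|g-f_\ell|\le C\int_0^\ell|f_x|\,dx+C\ell\,|f_\ell|+C\tau .$$

Let $\mathcal J=\pm[\pi/\tau,3\pi/\tau]$, on a side where the tail exponent is α. Plancherel's theorem gives $\|f_x\|_{L^2(\mathbb R)}^2\le2\pi\ell$, and so

$$\|g-f_\ell\|_{L^2(\mathcal J)}\le C\ell^{3/2}+C\sqrt\tau .$$

On the other hand,

$$f_\ell(A)=\tau\Big(\int_0^1\sin(2\pi s)e^{-iA\tau s}ds\Big)\sum_jp_je^{-iAj\tau}.$$

The integral is bounded away from zero on $\mathcal J$, and $\mathcal J$ is one period of the sum. Parseval's identity gives $\|f_\ell\|^2_{L^2(\mathcal J)}\ge\tau n/C=\ell/(2C)$.

For small $\ell$ and large $n$, we conclude that $\|z_c-z_{-c}\|^2_{L^2(\mathcal J)}\ge\ell/C$ for every $c$. Lemma 2 now gives $\inf_{\mathcal J}\Gamma\le C\varepsilon$. Since $\inf_{\mathcal J}\Gamma=n^{-\alpha+o(1)}$, it follows that $D(\varepsilon)\ge\varepsilon^{-1/\alpha+o(1)}$. This completes the proof of the theorem. ∎

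### 3. The coupled network

With feedback, the network may be bistable or chaotic, so we allow a small error in the input. Consider models of the form (5) with inputs $|v|\le V_1$ and $|u|\le1$. Such a model *shadows the network within* ε if, for every $(v,u)$, its output stays within ε of the response of (3)–(4) to some $(v',u)$ with $\sup|v'-v|\le\varepsilon$.

**Corollary.** *Let Γ be as in the theorem. For all $k\ge0$, $w_0$ and $V_1>|w_0|+2k$, the least dimension of a model that shadows the network within ε obeys the bounds (13).*

*Proof.* We may assume $|\tilde r|\le1$, by projecting the output onto the disc. For a given $u$, write $r[b]$ for the response of (3).

Take a model with accuracy $\varepsilon/(1+k)$ for $V=V_1+|w_0|+2k$, and set $b=w_0+v+k(1-\operatorname{Im}\tilde r)$. Then $r[b]$ is the exact network response to $v'=v+k\operatorname{Im}(r[b]-\tilde r)$. This gives the upper bound.

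Conversely, let $|b|\le V_1-|w_0|-2k$, and feed $v=b-w_0-k(1-\operatorname{Im}\tilde r)$ to a shadowing model. The shadowed response is $r[b']$, where $|b'-b|\le(1+k)\varepsilon$. By (6), $|\tilde r-r[b]|\le C\varepsilon$, which gives the lower bound.

In both constructions the input fed back is admissible, so the solutions are global. Constant factors in ε are absorbed by γ. ∎

## V. CONCLUSIONS

For the densities considered here, and forcing of both signs, the dimension of the macroscopic dynamics is set by the integral (1). The two heterogeneities act in opposite ways. A wider spread of forcing strengths lets the population store more of its input, which a mirrored stimulus reads back. A wider spread of excitabilities erases that record faster.

For Gaussian and exponential strengths, splitting the population into suitably placed subpopulations is asymptotically optimal within a factor of two, among all reduced models. For Lorentzian strengths, two real equations are exact when the forcing keeps its sign, while $\varepsilon^{-1/2+o(1)}$ are necessary and sufficient when it may change sign.

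We have not closed the factor of two or determined the subpolynomial corrections for power laws. The compressed model establishes the exponent and is not meant as a practical integrator. Finally, the lower bounds concern models valid for all bounded waveforms, and a model intended for one prescribed signal may be much smaller.
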